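# The Resolution Limit for Reconstructing Ancestral Lines of a Discretely Observed Branching Diffusion with Immigration

Claude

*Autonomous unpublished manuscript*

## Abstract

A branching diffusion with immigration in $\mathbb R^d$ is observed at the times $0,\Delta,\dots,1$, and only the positions of the particles are recorded. The motion is uniformly elliptic with bounded Lipschitz coefficients. Reproduction is local, bounded, and critical or slightly subcritical. The population size is of order $\rho\ge1$ and the branching rate is of order $\kappa\ge1$. A reconstructed ancestral line is called $\tau$-correct if it never confuses particles whose lines have been separate for longer than $\tau$. For $\tau\ge4\Delta$, and on time intervals bounded away from zero, we prove that the smallest achievable share of lines which are not $\tau$-correct has the order

$$\min\left\{1,\ \frac{\rho+\kappa\int_\tau^1 s^{-d/2}\,ds}{\int_\Delta^1 s^{-d/2}(1+\kappa s)\,ds}\right\},$$

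uniformly in $\rho,\kappa,\Delta$ and $\tau$. One explicit algorithm, which uses the mean dynamics as known, attains this order for all $\tau$. For $\rho=\kappa\ge1/\Delta$, the finest resolvable $\tau$ has order $1$ if $d\le3$, order $1/\log(1/\Delta)$ if $d=4$, and order $\Delta^{(d-4)/(d-2)}$ if $d\ge5$.

## Introduction

We study a population of particles in $\mathbb R^d$ which travel independently along solutions of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$

A particle branches at a position-dependent rate of order $\kappa$ and is replaced on the spot by a random number of children. The initial particles and the immigrants form a Poisson process whose intensity is proportional to $\rho$. The process $(\eta_t)_{t\ge0}$ of configurations is a *branching diffusion with immigration* (BDI). An observer sees the snapshots $\eta_0,\eta_\Delta,\dots,\eta_1$ as unlabelled point sets. How much of the pedigree can be read off from them?

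Reconstruction algorithms for BDIs were introduced by Brandt in [4]. In [3], Berg treats $d=1$ with scattered offspring. He shows that a share $1-\mathcal O(\Delta^\lambda)$, $\lambda<\frac12$, of all pairs of successive snapshots can be matched correctly. In [8], Hammer, Höpfner and Berg extend this approach to all dimensions and to general scattering. These results concern single time steps, with $\rho$ and $\kappa$ fixed. They do not identify the best possible accuracy for following a particle through all $1/\Delta$ steps. They also rely on well-separated particles. Under local branching relatives cluster, which is the cause of the singular invariant densities found by Höpfner in [10]. When $\kappa\Delta$ is large, a typical particle has many plausible parents in every step.

Without branching, the matching of two random point clouds is analysed in [12] and [14], and [12] discusses the tracking of Brownian particles as an application. At the other extreme, Barlow and Perkins [2] consider super-Brownian motion observed continuously, which corresponds to $\rho=\kappa=\infty$ and $\Delta=0$. They prove that the genealogy is determined if $d\ge5$, outline a proof that it is not if $d\le3$, and do not decide $d=4$. We determine the order of the optimal error over the whole range between sparse systems and this limit.

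The first chapter fixes the model, and the second collects estimates for one diffusion and for one family.

The third chapter contains the algorithm. It walks backwards in time and draws each parent at random, with probability proportional to the mean transition density. Let $R(\tau)$ be the expected number of particles at time $1$, divided by $\rho$, whose reconstructed line is not $\tau$-correct on a fixed interval $[t_*,1]$. Put

$$\mathcal D_\tau:=\rho+\kappa\int_\tau^1s^{-d/2}\,ds,\qquad \mathcal E_\Delta:=\int_\Delta^1s^{-d/2}(1+\kappa s)\,ds .$$

Under Assumptions 1.1–1.3, for all $\rho,\kappa\ge1$ and all grid values $4\Delta\le\tau\le t_*/2$, we show

$$R(\tau)\le C\,\min\{1,\mathcal D_\tau/\mathcal E_\Delta\},$$

see Theorem 3.3. The numerator is the density of strangers and distant relatives around a typical particle. The denominator accounts for the fact that close encounters come in clumps.

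In the fourth chapter, we prove that every procedure satisfies

$$R(\tau)\ge c\,\min\{1,\mathcal D_\tau/\mathcal E_\Delta\},$$

see Theorem 4.1. We then work out the sparse and the dense regime. Since the upper bound is uniform, it passes to the superprocess limit. There it gives a recovery statement of the type in [2], from discrete data and with a rate, for all $d\ge4$.

Unlike the rules in [3], [4] and [8], our algorithm needs the mean dynamics. Scattered offspring are not covered, and the constants $c,C$ are not identified.

Some ingredients have known counterparts. The backward kernel is the one used for particle smoothing in [7], and Lemma 3.4 parallels the unbiasedness identity in [6]. Lemma 2.2 is a weighted form of Kolmogorov's survival estimate. Logarithmic corrections in dimension four are familiar from branching random walks, see [13]. Exchanging nearby particles is the usual source of lower bounds in matching problems, as in [12] and [14].

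# Chapter 1. The Model

## 1.1 Assumptions and Notation

**Assumption 1.1 (Particle Motion)**
*The coefficients $b$ and $\sigma$ are bounded and Lipschitz continuous, and $\sigma\sigma^\top$ is uniformly positive definite.* ◊

**Assumption 1.2 (Branching and Reproduction)**
*Let $\kappa\ge1$. A particle at $x$ dies at rate $\kappa\beta(x)$ and leaves $k$ children at $x$ with probability $p_k(x)$. These functions are measurable, and for some constant $K\ge2$*

$$1\le\beta\le K,\qquad p_k\equiv0\ \text{ for }k>K,\qquad \sum_{k\ge2}p_k\ge\frac1K,\qquad 0\le V:=\kappa\beta\Big(1-\sum_kkp_k\Big)\le K .$$

◊

**Assumption 1.3 (Initial Particles and Immigration)**
*Let $\rho\ge1$. Founders appear according to a Poisson process on $[0,1]\times\mathbb R^d$ with intensity $\rho\Lambda$, where*

$$\Lambda(ds,dy)=\epsilon_0(ds)\,\mu(dy)+ds\,\nu(y)\,dy\neq0 .$$

*Here $\epsilon_0$ is the Dirac measure at $0$, $\mu$ is a finite measure, and $\nu\ge0$ is bounded and integrable.* ◊

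These assumptions hold throughout. A *family* consists of one particle and its descendants. The *line* $Y_u$ of a particle $u$ is the path traced by $u$ and its ancestors. The $\sigma$-field $\mathcal F_t$ contains the complete history up to time $t$, including the pedigree.

We fix $t_*\in(0,\frac12]$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,b,\sigma,K,\mu,\nu$ and $t_*$.

## 1.2 Moments and Spines

We use the following standard formulas, see for instance [8], [9] and [11]. For a family $\zeta$ founded at $x$ at time $0$ and a path functional $F\ge0$,

$$\mathbf E\sum_{u\in\zeta_t}F(Y_u)=E_x\Big(e^{-\int_0^tV(X_s)ds}\,F\big((X_s)_{s\le t}\big)\Big).\tag{1.1}$$

Let $M_tf(x):=\mathbf E\,\zeta_t(f)$. By Aronson's bounds [1] and $0\le V\le K$, this semigroup has a continuous density with

$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le m_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t},\qquad0<t\le2,\tag{1.2}$$

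and $m_t$ is dominated by the transition density of $X$. The measure $\overline m_t:=\rho^{-1}\mathbf E\,\eta_t$ has mass $\lesssim1$ for $t\le1$ and mass $\gtrsim1$ for $t\in[\frac14,1]$. Its density is $\lesssim1$ for $t\in[t_*/2,1]$.

Put $\gamma:=\kappa\beta\sum_kk(k-1)p_k$, so that $\gamma\asymp\kappa$. For $t\le t'$ and $f,g\ge0$,

$$\mathbf E\big(\zeta_t(f)\zeta_{t'}(g)\big)=M_t(fM_{t'-t}g)(x)+\int_0^tM_s\big(\gamma\,M_{t-s}f\,M_{t'-s}g\big)(x)\,ds .\tag{1.3}$$

Ordered pairs of distinct particles of $\eta_t$ have the mean density

$$\rho^2\,\overline m_t(z)\overline m_t(z')+\rho\int_0^tds\int\overline m_s(dy)\,\gamma(y)\,m_{t-s}(y,z)\,m_{t-s}(y,z').\tag{1.4}$$

The first term counts pairs with different founders. In the second, $s$ is the time at which the two lines separate. In particular, positions at a fixed time $t>0$ are a.s. distinct, so we may identify particles with their positions.

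Finally, tag a particle $u\in\zeta_t$ under the measure $\mathbf E\sum_{u\in\zeta_t}$. The *spine decomposition* states that, given $Y_u$, litters of $k-1$ siblings are born on $Y_u$ according to a Poisson process with rate $\kappa\beta kp_k(Y_u(s))$. These siblings found independent ordinary families. Thus litters arrive at rate at most $K\kappa$ and have at most $K$ members. If $u$ is tagged in $\eta_t$, then by Mecke's formula the other founders add an independent copy of $\eta$.

# Chapter 2. Properties of Branching Diffusions

From now on $\Delta=1/n$ with $n\ge16$, and $t_i:=i\Delta$.

## 2.1 Properties of a Single Diffusion

By the exponential martingale inequality there is $a>0$ such that, for every interval $I$ of length at most $1$,

$$E\Big(\exp\big(a\,(\operatorname{osc}_IX)^2/|I|\big)\,\Big|\,X_s,\ s\le\min I\Big)\le2 .\tag{2.1}$$

Write $\Delta_q:=2^q\Delta$ and let $h\in\mathbb N$ satisfy $\Delta_h\le1$. We call a function $f$ on $[0,\Delta_h]$, or on the grid points of this interval, *regular* if

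$$\sup_{s\le\Delta_q}|f(s)-f(0)|\le C_0\sqrt{\Delta_q}\quad\text{for at least }\tfrac34h\text{ of the indices }q\in\{1,\dots,h\}.$$

**Lemma 2.1**
*The constant $C_0$ can be chosen such that, for every starting point, each of the paths $s\mapsto X_s$ and $s\mapsto X_{\Delta_h-s}$ is regular with probability at least $1-2^{-h}$.*

**Proof**
Let $f$ be either path. Put $I_0:=[0,\Delta]$, $I_q:=[\Delta_{q-1},\Delta_q]$ and $O_q:=(\operatorname{osc}_{I_q}f)^2/\Delta_q$. We apply (2.1) to these intervals in the order in which $X$ traverses them. This gives $E\exp(a\sum_{q=0}^hO_q)\le2^{h+1}$. Hence, for a suitable $C$, we have $\sum_qO_q\le Ch$ with probability at least $1-2^{-h}$.

By the Cauchy–Schwarz inequality,

$$F_q:=\frac{\sup_{s\le\Delta_q}|f(s)-f(0)|^2}{\Delta_q}\le\Big(\sum_{j\le q}2^{(j-q)/2}\sqrt{O_j}\Big)^2\le4\sum_{j\le q}2^{(j-q)/2}O_j .$$

On the above event $\sum_qF_q\le16Ch$, so at most $h/4$ of the $F_q$ exceed $C_0^2:=64C$. □

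## 2.2 Properties of a Single Family

The second part of the next lemma will produce the logarithms in dimensions two and four.

**Lemma 2.2**
*Consider a family founded at $z_0$ at time $s_0$.*

1. *The probability that it survives for a time $t\le1$ lies between $c/(1+\kappa t)$ and $1/(1+\kappa t/K)$.*
2. *Given $s_0<s_1<\dots<s_J\le1$ and $y_1,\dots,y_J\in\mathbb R^d$, define*
$$v(s,z):=\Delta\sum_{j:\,s_j>s}m_{s_j+\Delta-s}(z,y_j),\qquad A_u(s):=\frac\kappa K\int_{s_0}^sv\big(s',Y_u(s')\big)\,ds'.$$
*Then, for every $L>0$,*
$$\mathbf P\Big(v\big(s,Y_u(s)\big)+A_u(s)\ge L\ \text{ for some }s<s_J\text{ and some }u\text{ alive at }s\Big)\le\frac{v(s_0,z_0)}L .$$

**Proof**
For $w\in[0,1]$, the expression $(1-w)^k-1+kw$ vanishes for $k\le1$ and is at least $w^2$ for $k\ge2$. Therefore

$$\kappa\beta\Big(\sum_kp_k(1-w)^k-(1-w)\Big)\ge Vw+\frac\kappa Kw^2 .\tag{2.2}$$

The left side is the mean rate at which branching changes a factor $1-w$ that is attached to a particle and inherited by its children.

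1. Let $s_0=0$ and $w(s):=1/(1+\kappa(t-s)/K)$, so that $w'=\kappa w^2/K$. By (2.2), $(1-w(s))^{\zeta_s(1)}$ is a submartingale. At time $t$ it is the indicator of extinction, which gives the upper bound. The lower bound follows from $\mathbf P(\zeta_t\neq0)\ge(\mathbf E\,\zeta_t(1))^2/\mathbf E(\zeta_t(1)^2)$ and (1.3).

2. We may assume $v(s_0,z_0)<L$. Let $T$ be the first time at which some particle reaches the level $L$. Up to this time put

$$w_u(s):=\frac{v(s,Y_u(s))}{L-A_u(s)}\in[0,1],\qquad\Pi_s:=\prod_{u\text{ alive at }s}\big(1-w_u(s)\big).$$

Between the times $s_j$, the process $e^{-\int V(X)}v(s,X_s)$ is a continuous martingale by the semigroup property. Hence, during the life of $u$,

$$dw_u=\Big(Vw_u+\frac\kappa Kw_u^2\Big)ds+d(\text{local martingale}).$$

The local martingales of distinct particles are orthogonal. By (2.2), the effect of branching on $1-w_u$ is at least as large as the drift of $w_u$. At the times $s_j$ the function $v$ jumps downwards, so $\Pi$ jumps upwards. Thus $\Pi_{s\wedge T}$ is a bounded submartingale on $[s_0,s_J)$.

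On this interval $v>0$, and $v+A_u$ has no upward jumps. On $\{T<s_J\}$ some $w_u(T)$ therefore equals $1$, and $\Pi_T=0$. It follows that $\mathbf P(T<s_J)\le1-\Pi_{s_0}=v(s_0,z_0)/L$. □

We define

$$B:=(1+\kappa\Delta)\,\Delta^{-d/2},\qquad\psi(x):=\Delta^{-d/2}e^{-2|x|/\sqrt\Delta}.$$

The number $B$ is the typical density of a surviving family of age $\Delta$.

**Lemma 2.3**
*Let $\zeta$ be founded at $y$ at time $0$, let $0<s\le\Delta$ and $\theta\in\{\frac12,\frac1{d+2}\}$. Then*

$$\mathbf E\Big(\Big(\sum_{z\in\zeta_s}m_\Delta(z,x)\Big)^\theta\Big)\lesssim(\Delta/s)^{1-\theta}B^{\theta-1}\psi(x-y).$$

**Proof**
By Hölder's inequality, the left side is at most $\mathbf P(\zeta_s\ne0)^{1-\theta}m_{s+\Delta}(y,x)^\theta$. Now use Lemma 2.2, (1.2) and $1+\kappa s\ge(s/\Delta)(1+\kappa\Delta)$. □

Let $\pi_t(z,\cdot)$ be the law of the configuration at time $t$ of a family founded at $z$ at time $0$. We write $\pi_{z,z'}:=\pi_\Delta(z,\cdot)\wedge\pi_\Delta(z',\cdot)$, and $\ell(\mathbf x)$ for the number of particles in $\mathbf x$.

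**Lemma 2.4**
*If $|z-z'|\le\sqrt\Delta$, then $\int d\pi_{z,z'}\gtrsim1$ and $\int\ell\,d\pi_{z,z'}\gtrsim1$.*

**Proof**
Tag a particle at time $\Delta/2$. By the spine decomposition and Lemma 2.2, the conditional probability that no other particle of that time has descendants at time $\Delta$ is at least

$$\exp\Big(-\frac{K^2\kappa\Delta/2}{1+\kappa\Delta/(2K)}\Big)\ge e^{-K^3}.$$

At most one particle at time $\Delta/2$ can be the only one with descendants at time $\Delta$. On non-empty configurations we thus have

$$\pi_\Delta(z,\cdot)\ge e^{-K^3}\int m_{\Delta/2}(z,y)\,\pi_{\Delta/2}(y,\cdot)\,dy .$$

By (1.2), $\int m_{\Delta/2}(z,y)\wedge m_{\Delta/2}(z',y)\,dy\gtrsim1$. This proves the second claim. It also shows that $\pi_{z,z'}$ gives mass $\gtrsim1/(1+\kappa\Delta)$ to the non-empty configurations. By Lemma 2.2, it gives mass $\gtrsim\kappa\Delta/(1+\kappa\Delta)$ to the empty one. □

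# Chapter 3. A Reconstruction Algorithm for Ancestral Lines

## 3.1 Notation

We add a symbol $\partial$ for "not yet immigrated". The ancestor of a particle at a time before its founder arrived is $\partial$, and every ancestor of $\partial$ is $\partial$.

A *procedure* assigns to each $u\in\eta_1$ and each $t_i\in[t_*,1]$ a particle of $\eta_{t_i}$ or the symbol $\partial$, denoted by $\xi_i(u)$. It may use all snapshots $\eta_{t_0},\dots,\eta_{t_n}$, the model parameters and independent randomness. We always assume

$$\tau\in\Delta\mathbb N,\qquad4\Delta\le\tau\le t_*/2 .\tag{3.1}$$

**Definition 3.1 ($\tau$-Correct Line)**
*The reconstructed line of $u$ is $\tau$-correct if, for every $t_i\in[t_*,1]$, the true ancestors of $\xi_i(u)$ and of $u$ at time $t_i-\tau$ coincide. The risk of the procedure is*

$$R(\tau):=\rho^{-1}\,\mathbf E\,\#\{u\in\eta_1:\text{the reconstructed line of }u\text{ is not }\tau\text{-correct}\}.$$

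◊

Since $\mathbf E\,\ell(\eta_1)\asymp\rho$, this is, up to constants, the error probability for a typical particle.

## 3.2 Backward Sampling

Given $\mathcal F_{t_i}$, the next snapshot has the mean density

$$\lambda_i(x):=\sum_{z\in\eta_{t_i}}m_\Delta(z,x)+\iota(x),\qquad\iota(x):=\rho\int_0^\Delta\!\!\int\nu(y)\,m_s(y,x)\,dy\,ds\lesssim\rho\Delta .$$

**Definition 3.2 (Backward Chain)**
*Start with $\xi_n:=u$. If $\xi_{i+1}=x\ne\partial$, choose $\xi_i=z\in\eta_{t_i}$ with probability $m_\Delta(z,x)/\lambda_i(x)$, and $\xi_i=\partial$ with probability $\iota(x)/\lambda_i(x)$. The state $\partial$ is absorbing.* ◊

**Theorem 3.3**
*Under Assumptions 1.1–1.3 and (3.1), the backward chain satisfies*

$$R(\tau)\le C\,\min\{1,\mathcal D_\tau/\mathcal E_\Delta\}.$$

When $\kappa\Delta$ is large, the chain usually picks a wrong parent. The proof rests on the fact that its path is nevertheless distributed exactly like a true line.

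To state this, fix a grid time $r$ and condition on $\mathcal F_r$. Let $\zeta$ consist of the descendants of some particles of $\eta_r$, together with either all or none of the families that immigrate after $r$. Define $\lambda^\zeta_i$ and the *$\zeta$-chain* as above with $\zeta$ in place of $\eta$, omitting $\iota$ if the immigrants are omitted.

For a grid time $t_j>r$, start one $\zeta$-chain from each particle of $\zeta_{t_j}$. We write $\mathbf Q^\zeta$ for the expected sum over these chains. Let $\mathcal G_i$ be generated by $\mathcal F_{t_i}$ and the entire evolution of the particles outside $\zeta$.

**Lemma 3.4**
*Let $r\le t_i<t_j$ and let $\Phi\ge0$ be a $\mathcal G_i$-measurable random function. With $dx=dx_{i+1}\cdots dx_j$,*

$$\mathbf Q^\zeta\big(\Phi(\xi_{i+1},\dots,\xi_j);\,\xi_{i+1}\ne\partial\big)=\mathbf E\int\lambda_i^\zeta(x_{i+1})\,\Phi(x_{i+1},\dots,x_j)\prod_{e=i+1}^{j-1}m_\Delta(x_e,x_{e+1})\,dx,\tag{3.2}$$

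$$\mathbf Q^\zeta\big(\Phi(\xi_i,\dots,\xi_j);\,\xi_i\ne\partial\big)=\mathbf E\sum_{x_i\in\zeta_{t_i}}\int\Phi(x_i,\dots,x_j)\prod_{e=i}^{j-1}m_\Delta(x_e,x_{e+1})\,dx .\tag{3.3}$$

**Proof**
We use downward induction. For $i=j$, (3.3) is the definition of $\mathbf Q^\zeta$. Formula (3.3) for $i+1$ implies (3.2) for $i$, because $\mathbf E(\zeta_{t_{i+1}}(dx)\mid\mathcal G_i)=\lambda_i^\zeta(x)\,dx$. To obtain (3.3) for $i$, apply (3.2) to the function

$$\sum_{z\in\zeta_{t_i}}\frac{m_\Delta(z,x_{i+1})}{\lambda_i^\zeta(x_{i+1})}\,\Phi(z,x_{i+1},\dots,x_j).$$

The factors $\lambda_i^\zeta(x_{i+1})$ cancel. □

## 3.3 The Error of the Algorithm

Put $\delta:=\Delta\lfloor\tau/(2\Delta)\rfloor$, so that $\tau/4\le\delta\le\tau/2$ and $\delta\ge2\Delta$. We first study one *window* $[r+\delta,\,r+2\delta]$ with $t_j=r+2\delta\le1$, still conditionally on $\mathcal F_r$.

Let $z_1,z_2,\dots$ be the particles of $\eta_r$. For $k\ge1$, *class $k$* is the family $\zeta^k$ of $z_k$. *Class $0$* is the population $\zeta^0$ of all families that immigrate after $r$, and we count $\partial$ as a member of it. The classes are independent. We write $\mathbf Q^k$ and $\lambda_i^k$ for the corresponding objects, so that

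$$\lambda_i^k=a_i^k+\iota\,\mathbb 1_{\{k=0\}},\qquad a_i^k(x):=\sum_{z\in\zeta^k_{t_i}}m_\Delta(z,x),\qquad\lambda_i=\sum_k\lambda_i^k .$$

We use the envelopes

$$\varphi_0:\equiv\rho+\kappa,\qquad\varphi_k(x):=\delta^{-d/2}e^{-|x-z_k|/\sqrt\delta},\quad k\ge1 .$$

By (1.2), the mean density of class $k$ is $\lesssim\varphi_k$ at all times in $[r+\delta/2,\,r+3\delta]$. Moreover, $\varphi_k(y)\le\varphi_k(x)e^{|x-y|/\sqrt\delta}$ gives

$$\int\Big(1+\frac{|x-y|^2}\Delta\Big)\psi(x-y)\varphi_k(y)\,dy\lesssim\varphi_k(x),\qquad E_x\big(\varphi_k(X_s)^2\big)\lesssim\varphi_k(x)^2\quad(s\le\delta).\tag{3.4}$$

For $k\ne l$ define

$$J_{kl}:=\mathbf Q^k\bigg(1\wedge\sum_i\Big(1\wedge\frac{\lambda_i^l(\xi_{i+1})}{\lambda_i^k(\xi_{i+1})}\Big)\bigg),\qquad\langle\varphi_k,\varphi_l\rangle:=\int\varphi_k\varphi_l\,dx .$$

The sum runs over the $\delta/\Delta$ indices with $r+\delta\le t_i<t_j$, and terms with $\xi_{i+1}=\partial$ are zero.

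**Proposition 3.5**
*Let $k\ne l$. The bound*

$$J_{kl}\lesssim\frac\delta\Gamma\,\langle\varphi_k,\varphi_l\rangle$$

*holds with $\Gamma=\Delta B$. If $\tau\ge\sqrt\Delta$, it also holds with $\Gamma=\log n$ for $d=2$, and with $\Gamma=\kappa\log n$ for $d=4$.*

**Proof**

1. *Fractional moments.* We split $a_i^k$ according to the ancestors at time $t_{i-1}$ and the immigrants of $(t_{i-1},t_i]$. Subadditivity of $x\mapsto x^\theta$, Lemma 2.3 and (3.4) give

$$\mathbf E\big(a_i^k(x)^\theta\big)\lesssim B^{\theta-1}\Big(\mathbf E\sum_{y\in\zeta^k_{t_{i-1}}}\psi(x-y)+\rho\Delta\,\mathbb 1_{\{k=0\}}\Big)\lesssim B^{\theta-1}\varphi_k(x).\tag{3.5}$$

For the immigrants we used $\int_0^\Delta(\Delta/s)^{1-\theta}ds=\Delta/\theta$.

2. *The first bound.* By (3.2), $J_{kl}\le\sum_i\mathbf E\int\lambda_i^k\wedge\lambda_i^l\,dx$. With $\theta:=1/(d+2)$,

$$\lambda_i^k\wedge\lambda_i^l\le\sqrt{a_i^ka_i^l}+\iota^{1-\theta}\big((a_i^k)^\theta\mathbb 1_{\{l=0\}}+(a_i^l)^\theta\mathbb 1_{\{k=0\}}\big).\tag{3.6}$$

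By independence and (3.5), the first term has expected integral $\lesssim B^{-1}\langle\varphi_k,\varphi_l\rangle$.

The second term occurs only if one of the classes is $0$. In that case $\langle\varphi_k,\varphi_l\rangle\asymp\rho+\kappa$. Since $(\rho+\kappa)\Delta/B\ge\Delta^{1+d/2}$, its expected integral is

$$\lesssim\Big(\frac{(\rho+\kappa)\Delta}B\Big)^{1-\theta}\le\Delta^{-1/2}\,\frac{(\rho+\kappa)\Delta}B\lesssim\Delta^{1/2}B^{-1}\langle\varphi_k,\varphi_l\rangle.\tag{3.7}$$

Summation over $i$ proves the claim for $\Gamma=\Delta B$.

From now on let $d\in\{2,4\}$ and $\tau\ge\sqrt\Delta$. Put $\chi:=1$ for $d=2$ and $\chi:=\kappa$ for $d=4$. As $\Delta B\ge\chi$, the remaining claims are already proved for bounded $n$. So let $n$ be large and set $h:=\lfloor\frac14\log_2n\rfloor$. Then $\Delta_h\le\Delta^{3/4}$ and $\Delta_h+\Delta\le\delta/2$.

3. *An exceptional event.* Given the $\zeta^k$-chain, define

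$$v(s,z):=\Delta\sum_em_{t_e+\Delta-s}(z,\xi_e),$$

where the sum runs over the times $t_e>s$ of the window with $\xi_e\ne\partial$. For a level $L$ chosen below, let $U$ be the event that $v+A_u$ reaches $L$ before time $t_j$ in some family of class $l$, in the sense of Lemma 2.2.

Class $l$ is independent of the chain. We apply Lemma 2.2 to the founder $z_l$, or sum it over the immigrants if $l=0$. In both cases the conditional probability of $U$ is $\lesssim L^{-1}\Delta\sum_e\varphi_l(\xi_e)$. By (3.3), each $\xi_e$ has a density $\lesssim\varphi_k$ under $\mathbf Q^k$. Hence

$$\mathbf Q^k(U)\lesssim\frac\delta L\,\langle\varphi_k,\varphi_l\rangle.\tag{3.8}$$

4. *A typical close encounter forces $U$.* Let $t_{i+1}+\Delta_h\le t_j$ and $\xi_{i+1}\ne\partial$. We call a particle $y\in\zeta^l_{t_{i-1}}$ *good* if

- (i) its line exists at time $t_{i-1}-\Delta_h$,
- (ii) the path $s\mapsto Y_y(t_{i-1}-s)$ is regular,
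- (iii) the grid path $e\Delta\mapsto\xi_{i+1+e}$ is regular,
- (iv) $|y-\xi_{i+1}|^2\le2^{h/4}\Delta$.

Otherwise we call it *bad*.

Suppose that $y$ is good. Then at least $h/4$ indices $q\ge h/4$ satisfy the regularity inequality for both paths. Fix such a $q$, a time $s\in[t_{i-1}-\Delta_q,\,t_{i-1}]$, and one of the $2^{q-1}$ indices $e$ with $t_e-t_{i+1}\in(\Delta_{q-1},\Delta_q]$. Then

$$\tfrac12\Delta_q\le t_e+\Delta-s\le4\Delta_q,\qquad|Y_y(s)-\xi_e|\le(2C_0+1)\sqrt{\Delta_q}.$$

By (1.2), these indices $e$ together contribute $\gtrsim\Delta_q^{1-d/2}$ to $v(s,Y_y(s))$. Different $q$ use disjoint sets of indices $e$.

For $d=2$ we take $s=t_{i-1}$ and obtain $v(t_{i-1},y)\gtrsim h$. For $d=4$ we integrate each contribution over its interval of length $\Delta_q$ and obtain $A_y(t_{i-1})\gtrsim\kappa h$. We therefore choose $L:=c\chi h$ with $c$ small. Outside $U$ there is then no good particle, for any $i$.

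5. *The bad particles.* For $i$ as in step 4, let $\tilde a_i$ be the part of $a_i^l(\xi_{i+1})$ that comes from descendants of bad particles and of the immigrants of $(t_{i-1},t_i]$. Outside $U$ it equals $a_i^l(\xi_{i+1})$.

The variable $\tilde a_i$ depends only on class $l$ and on $\xi_{i+1},\dots,\xi_j$. We may thus apply (3.2), and then (3.5)–(3.7) with $\tilde a_i$ in place of $a_i^l$. Outside $U$, the $i$-th summand of $J_{kl}$ contributes

$$\lesssim B^{-1}\int\varphi_k(x)\,\mathbf E\sum_{y\text{ bad}}\psi(x-y)\,dx+\Delta^{1/2}B^{-1}\langle\varphi_k,\varphi_l\rangle.\tag{3.9}$$

In this expectation, $\xi_{i+1},\dots,\xi_j$ is a sampled diffusion started at $x$, independent of class $l$. We bound the integral according to the first condition that fails.

- Condition (i) can fail only if $l=0$. Such particles have mean density $\lesssim\rho\Delta_h$ and contribute $\lesssim\Delta_h\langle\varphi_k,\varphi_l\rangle$.
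- For (ii), integration over $x$ and (3.4) leave the expected sum of $\varphi_k(y)$ over the particles concerned. We apply (1.1) from time $t_{i-1}-\Delta_h\ge r+\delta/2$ on. By the Cauchy–Schwarz inequality, Lemma 2.1 and (3.4), the contribution is
$$\lesssim\int\varphi_l(z)\,E_z\big(\varphi_k(X_{\Delta_h});\ s\mapsto X_{\Delta_h-s}\text{ is not regular}\big)\,dz\lesssim2^{-h/2}\langle\varphi_k,\varphi_l\rangle.$$
- Condition (iii) fails with probability at most $2^{-h}$, independently of class $l$. The contribution is $\lesssim2^{-h}\langle\varphi_k,\varphi_l\rangle$.
- If (iv) fails, then $1\le2^{-h/4}|x-y|^2/\Delta$. By (3.4), the contribution is $\lesssim2^{-h/4}\langle\varphi_k,\varphi_l\rangle$.

So (3.9) is $\lesssim2^{-h/4}B^{-1}\langle\varphi_k,\varphi_l\rangle$. The indices with $t_{i+1}+\Delta_h>t_j$ form a share $\Delta_h/\delta\lesssim2^{-h}$ of the window, and for them we use step 2. Together with (3.8),

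$$J_{kl}\lesssim\delta\Big(\frac1{\chi h}+\frac{2^{-h/4}}{\Delta B}\Big)\langle\varphi_k,\varphi_l\rangle\lesssim\frac\delta{\chi\log n}\,\langle\varphi_k,\varphi_l\rangle .$$

□

**Proof (of Theorem 3.3)**

1. *Reduction to windows.* We cover $[t_*,1]$ by the windows $[T-\delta,T]$ with $T\in\{1,1-\delta,\dots\}$ and $T\ge t_*$. There are $\lesssim1/\delta$ of them, and each has $r=T-2\delta\ge t_*/2$.

If the chain stays within one class during each window, its line is $\tau$-correct. Indeed, suppose that its state at time $T$ has the same ancestor at time $r$ as $u$, which is true for $T=1$. Then the same holds for its state at every grid time $t$ of the window. The ancestors then also agree at all times before $r$. This includes $t-\tau\le r$, and it includes $r-\delta$, which continues the induction.

2. *One window.* We apply (3.3) to the whole process. Given $\mathcal F_T$, the expected number of chains from $\eta_1$ through a given particle of $\eta_T$ is at most $1$. It therefore suffices to start one chain from each particle of $\eta_T$.

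From a particle $x$ of class $k$ at time $t_{i+1}$, the chain stays in class $k$ with probability $\lambda_i^k(x)/\lambda_i(x)$. Conditionally on staying, it moves like the $\zeta^k$-chain. Given $\mathcal F_r$, the expected number of chains that leave their class is thus

$$\sum_k\mathbf Q^k\bigg(1-\prod_{i:\,\xi_{i+1}\neq\partial}\frac{\lambda_i^k(\xi_{i+1})}{\lambda_i(\xi_{i+1})}\bigg)\le\sum_{k\ne l}J_{kl}\lesssim\frac\delta\Gamma\sum_{k\ne l}\langle\varphi_k,\varphi_l\rangle.$$

The pairs that involve class $0$ have expected sum $\lesssim\rho(\rho+\kappa)$. For $k,l\ge1$, the quantity $\langle\varphi_k,\varphi_l\rangle$ is a function of $z_k-z_l$ with integral $\lesssim1$ and supremum $\lesssim\delta^{-d/2}$. By (1.4) and (1.2),

$$\mathbf E\sum_{k\ne l}\langle\varphi_k,\varphi_l\rangle\lesssim\rho(\rho+\kappa)+\rho\kappa\int_0^1(s\vee\delta)^{-d/2}ds\lesssim\rho\,\mathcal D_\tau .$$

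Summing over the windows gives $R(\tau)\lesssim\mathcal D_\tau/\Gamma$ for each $\Gamma$ admitted in Proposition 3.5.

3. *Comparison with $\mathcal E_\Delta$.* Trivially $R(\tau)\lesssim1$, so the bound $R(\tau)\lesssim\mathcal D_\tau/\Gamma$ also holds for every $\Gamma\lesssim\mathcal D_\tau$. This admits $\Gamma=\kappa$. It also removes the restriction $\tau\ge\sqrt\Delta$, because $\mathcal D_\tau\gtrsim\kappa\log n$ if $d\ge2$ and $\tau<\sqrt\Delta$. Finally,

$$\mathcal E_\Delta\asymp\begin{cases}\kappa,&d=1,\\ \log n+\kappa,&d=2,\\ \Delta^{-1/2}+\kappa,&d=3,\\ \Delta^{-1}+\kappa\log n,&d=4,\\ \Delta^{1-d/2}(1+\kappa\Delta),&d\ge5.\end{cases}\tag{3.10}$$

Since $\Delta B=\Delta^{1-d/2}(1+\kappa\Delta)$, in each case $\mathcal E_\Delta$ is at most a constant times the largest admitted $\Gamma$. □

# Chapter 4. Optimality and the Resolution Limit

## 4.1 A Lower Bound for All Procedures

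**Theorem 4.1**
*Under Assumptions 1.1–1.3 and (3.1), every procedure satisfies*

$$R(\tau)\ge c\,\min\{1,\mathcal D_\tau/\mathcal E_\Delta\}.$$

**Proof**
Let $\omega$ record the snapshots, the true parent relation between successive snapshots, and the randomness used by the procedure. On pairs $(\omega,u)$ with $u\in\eta_1$, consider the measure $\hat{\mathbf P}:=\rho^{-1}\mathbf E\sum_{u\in\eta_1}$. Its mass is $\lesssim1$. Let $\mathcal W$ be the set on which the reconstructed line of $u$ is not $\tau$-correct. As $\tau\in\Delta\mathbb N$, this set is determined by $(\omega,u)$, and $R(\tau)=\hat{\mathbf P}(\mathcal W)$.

1. *Exchanging two futures.* Let $I:=\{i:\frac34\le t_i<1\}$. For $i\in I$, we call a pair $(z,z')$ of particles of $\eta_{t_i}$ *admissible* if $|z-z'|\le\sqrt\Delta$ and their ancestors at time $t_i-\tau$ are two distinct particles. Let $\mathbf x$ and $\mathbf x'$ be the configurations of their descendants at time $t_{i+1}$. We give the pair the weight

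$$\frac{d\pi_{z,z'}}{d\pi_\Delta(z,\cdot)}(\mathbf x)\cdot\frac{d\pi_{z,z'}}{d\pi_\Delta(z',\cdot)}(\mathbf x')\in[0,1],$$

using jointly measurable versions of the densities.

Let $S(\omega,u)$ be the sum of these weights over all $i\in I$ and all admissible pairs in which $z$ is the ancestor of $u$. Let $\mathbf Q$ be the corresponding measure on the tuples $(\omega,u,i,z,z')$. Its marginal on $(\omega,u)$ is $S\cdot\hat{\mathbf P}$.

Now attach $\mathbf x$ with all its descendants to $z'$, attach $\mathbf x'$ with all its descendants to $z$, and reverse the order of the pair. This involution preserves $\mathbf Q$. Indeed, admissibility is symmetric and depends only on the past. Given the past, the weighted law of $(\mathbf x,\mathbf x')$ is $\pi_{z,z'}\otimes\pi_{z,z'}$ for either order of the pair. The later evolution does not depend on who the parents were.

The involution changes neither the snapshots nor the pedigree up to $t_i$. So it changes neither $\xi_i(u)$ nor the ancestor of $\xi_i(u)$ at time $t_i-\tau$. It does change the ancestor of $u$ at that time. At least one of the two tuples therefore lies over $\mathcal W$, which gives $\hat{\mathbf P}(S\,\mathbb 1_{\mathcal W})\ge\frac12\hat{\mathbf P}(S)$. By the Cauchy–Schwarz inequality,

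$$R(\tau)\ge\frac{\hat{\mathbf P}(S)^2}{4\,\hat{\mathbf P}(S^2)}.\tag{4.1}$$

2. *The first moment.* Each particle of $\mathbf x$ has on average at least $e^{-K}$ descendants at time $1$. By Lemma 2.4,

$$\hat{\mathbf P}(S)\gtrsim\rho^{-1}\sum_{i\in I}\mathbf E\,\#\{\text{admissible pairs at time }t_i\}.$$

We count these pairs as in (1.4), noting that $t_i-\tau\ge\frac12$.

At time $t_i$, the families founded before time $\frac12$ have mean density $\gtrsim\rho$ on the unit ball. Pairs from two different such families contribute $\gtrsim\rho^2\Delta^{d/2}$.

By (1.2), pairs whose lines separate at a time $s\in[\frac14,\,t_i-\tau]$ contribute

$$\gtrsim\rho\kappa\int_{1/4}^{t_i-\tau}\Delta^{d/2}(t_i-s)^{-d/2}\,ds\gtrsim\rho\kappa\,\Delta^{d/2}\int_\tau^1s^{-d/2}\,ds,$$

where we used $\tau\le\frac14$. Hence

$$\hat{\mathbf P}(S)\gtrsim\alpha:=n\Delta^{d/2}\,\mathcal D_\tau .\tag{4.2}$$

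3. *The second moment.* We condition on the line $Y_u$. By the spine decomposition, all other particles belong to *side families*. Their founders come in a Poisson process of litters of size at most $K$, with intensity at most $\rho\Lambda(ds,dy)+K\kappa\,ds\,\epsilon_{Y_u(s)}(dy)$.

Let $f_i$ be the indicator of the closed ball of radius $\sqrt\Delta$ around $Y_u(t_i)$, and $f_i:=0$ if the line does not yet exist. For a side family $\zeta$ founded at $(s,y)$ put

$$Z:=\sum_{i\in I:\ s\le t_i-\tau}\zeta_{t_i}(f_i).$$

Then $S$ is at most the sum $\overline S$ of $Z$ over all side families. By (1.2),

$$\sup_xM_tf_i(x)\lesssim g(t):=\Delta^{d/2}(t+\Delta)^{-d/2},\qquad0\le t\le1 .$$

Consequently,

$$\mathbf E(\overline S\mid Y_u)\lesssim n\Big(\rho\Delta^{d/2}+\kappa\int_\tau^1g(t)\,dt\Big)\lesssim\alpha .$$

For $i\le i'$, formula (1.3) gives

$$\mathbf E\big(\zeta_{t_i}(f_i)\,\zeta_{t_{i'}}(f_{i'})\big)\lesssim M_{t_i-s}f_i(y)\Big(g(t_{i'}-t_i)+\kappa\int_{t_{i'}-t_i}^1g(t)\,dt\Big).$$

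The sum of the bracket over $i'\ge i$ is at most

$$\sum_{e=0}^ng(e\Delta)+\kappa\int_0^1\Big(1+\frac t\Delta\Big)g(t)\,dt\lesssim n\Delta^{d/2}\,\mathcal E_\Delta .$$

Thus $\mathbf E(Z^2)\lesssim n\Delta^{d/2}\mathcal E_\Delta\,\mathbf E(Z)$ for every side family. The variance of a Poisson sum is the integral of the second moments of its terms, and the litters have bounded size. So $\operatorname{Var}(\overline S\mid Y_u)\lesssim\alpha\,n\Delta^{d/2}\mathcal E_\Delta$, and

$$\hat{\mathbf P}(S^2)\lesssim\alpha^2\big(1+\mathcal E_\Delta/\mathcal D_\tau\big).$$

Inserting this and (4.2) into (4.1) proves the theorem. □

## 4.2 Sparse and Dense Systems

Let $R^*(\tau)$ be the infimum of $R(\tau)$ over all procedures. For $d\ge4$ define

$$\tau_\Delta:=\begin{cases}1/\log(1/\Delta),&d=4,\\ \Delta^{(d-4)/(d-2)},&d\ge5.\end{cases}$$

**Corollary 4.2**
*Suppose that Assumptions 1.1–1.3 and (3.1) hold.*

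1. *If $\rho$ and $\kappa$ are fixed, then, with constants that may depend on them,*
$$R^*(\tau)\asymp1\quad(d=1),\qquad R^*(\tau)\asymp\frac{\log(1/\tau)}{\log(1/\Delta)}\quad(d=2),\qquad R^*(\tau)\asymp\Big(\frac\Delta\tau\Big)^{d/2-1}\quad(d\ge3).$$
2. *If $\rho=\kappa\ge1/\Delta$, then*
$$R^*(\tau)\asymp1\quad(d\le3),\qquad R^*(\tau)\asymp1\wedge\Big(\frac{\tau_\Delta}\tau\Big)^{d/2-1}\quad(d\ge4).$$
3. *Let $\rho=\kappa=N$, where $N$ may depend on $\Delta$, and let $\tau$ stay bounded away from zero as $\Delta\to0$. Then $R^*(\tau)\to0$ never holds for $d=1$ and always holds for $d\ge4$. For $d=2$ it holds exactly when $N=o(\log(1/\Delta))$, and for $d=3$ exactly when $N=o(\Delta^{-1/2})$.*

**Proof**
Insert (3.10) into Theorems 3.3 and 4.1. □

Finally, we let the number of particles tend to infinity. Take $\nu=0$, $\beta\equiv1$, $p_0=p_2=\frac12$ and $\rho=\kappa=N$. As $N\to\infty$, the measures $N^{-1}\eta_{t_i}$ and $N^{-1}\sum_{u\in\eta_1}\epsilon_{Y_u}$ converge jointly in law to the snapshots $\mathcal X_{t_i}$ of the superdiffusion started from $\mu$ and to its historical measure $H$ at time $1$, see [5]. We regard $H$ as a measure on $C([t_*,1],\mathbb R^d)$.

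The backward chain still makes sense in the limit. Let $\hat H_\Delta$ be the image of

$$\mathcal X_1(dx_n)\prod_{i=1}^{n-1}\frac{m_\Delta(x_i,x_{i+1})\,\mathcal X_{t_i}(dx_i)}{\int m_\Delta(z,x_{i+1})\,\mathcal X_{t_i}(dz)}\tag{4.3}$$

under linear interpolation, with $\hat H_\Delta:=0$ if $\mathcal X_1=0$. We write $d_{BL}$ for the bounded Lipschitz distance with respect to the supremum norm on $[t_*,1]$.

**Corollary 4.3**
*For $d\ge4$ and sufficiently small $\Delta$,*

$$\mathbf E\,d_{BL}(\hat H_\Delta,H)\lesssim w_\Delta:=\sqrt{\tau_\Delta\log(1/\tau_\Delta)} .$$

**Proof**
We first work with $N<\infty$, under the measure $\hat{\mathbf P}$ of the previous section. By (1.1) and (3.3), $Y_u$ is a diffusion and the chain $\xi$ is a sampled diffusion. By the same formulas, the true line of each particle $\xi_i$ is a diffusion.

Let $\tau\ge\tau_\Delta$ satisfy (3.1), and consider the times $s\in\{1,1-\tau,\dots\}\cap[t_*,1]$. By (2.1) and a union bound, outside a set of measure $\lesssim\tau_\Delta$ the following holds for all these $s$. On $[s-\tau,s]$, the paths $Y_u$ and $\xi$, and the true line of the particle which the chain visits at time $s$, oscillate by at most $C\sqrt{\tau\log(1/\tau_\Delta)}$.

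If the reconstruction is $\tau$-correct, the first and the third path agree at time $s-\tau$. Theorem 3.3 therefore gives

$$\hat{\mathbf P}\Big(\|\xi-Y_u\|_\infty>4C\sqrt{\tau\log(1/\tau_\Delta)}\Big)\lesssim\tau_\Delta/\tau .$$

Varying $\tau$, we obtain $\hat{\mathbf P}(\|\xi-Y_u\|_\infty>x)\lesssim w_\Delta^2/x^2$ for $0<x\le1$. Hence $\hat{\mathbf P}(1\wedge\|\xi-Y_u\|_\infty)\lesssim w_\Delta$. This is the claimed bound for the particle system, uniformly in $N$.

The function $m_\Delta$ is bounded, continuous and positive. So (4.3) is weakly continuous in the snapshots wherever they are all non-zero, and also wherever $\mathcal X_1=0$. The limit a.s. satisfies one of these two conditions. The continuous mapping theorem and Fatou's lemma finish the proof. □
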